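# A short proof of Fabian's theorem on estimating the derivative of the logarithm of a density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a continuously differentiable density on the line with finite Fisher information $I$. The observations are $V_n+Z_n$, where $Z_n\to0$ almost surely and $V_n$ has conditional density $g$ given $V_1,\dots,V_{n-1},Z_1,\dots,Z_n$. We give a short, self-contained proof of Fabian's theorem on his step-function estimate $h_n$ of $g'/g$, under his conditions on the bandwidths and the threshold $\varepsilon_n$. Almost surely, $h_n\to g'/g$ on $\{g>0\}$ and the empirical mean of $h_n^2$ tends to $I$. If also $\sum_{j\le n}|Z_j|=o(n\varepsilon_n)$ almost surely, then $h_n\to g'/g$ in $L_2(g)$ almost surely. The main step is a single Schwarz inequality, which bounds the squared empirical norm of $h_n$ by $\sqrt I+o(1)$ times that norm.

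## 1. Introduction

Fabian (1973a) proved the theorem below for use in stochastic approximation (Fabian (1973b)), by an argument related to that of Hájek and Šidák (1967). Stone (1975) and Bickel (1982) treat kernel estimates, independent observations and convergence in probability. I know of no later proof of Fabian's theorem itself.

The hard part is an upper bound for the norm of $h_n$. Fabian obtains it cell by cell. The mean value theorem moves the endpoints of each cell, so the resulting intervals may overlap. He then proves that mixing does not increase information, and shows by truncation that the overlaps carry negligible information.

Here the difference quotient in $h_n$ is read as the increment of one smoothed density $f_n$. The empirical norm $N_n$ of $h_n$ then satisfies
$$N_n^2\approx\int h_nf_n'\le\Big(I\int h_n^2f_n\Big)^{1/2}\approx\sqrt I\,N_n .$$
No endpoints move, so there is nothing to overlap or truncate. An elementary bound for fixed partitions replaces Fabian's martingale moment inequality and random quantile grid. Two of his conditions also drop out: the rate condition on $Z_n$ is not needed for estimating $I$, and the averaged condition on the shifts is not needed in Extensions (2.3) and (2.4).

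From Fabian we keep the centring at the average conditional distribution, the use of the threshold to turn absolute errors into relative ones, and the passage from a norm bound to mean convergence. That passage is F. Riesz's lemma, proved here as in Novinger (1972). The displayed inequality is the information inequality for a convolution (cf. Stam (1959) and Huber (1964), Theorem 3). The relation $N_n^2\approx\int h_nf_n'$ is analogous to the normal equation for the estimates of Cox (1985) and Hyvärinen (2005). The hyperbolic cosine in Lemma (2.1) is a device used by Spencer (1977) and Pinelis (1994). No result of these papers is assumed.

## 2. The results

A distribution function and its measure are denoted by the same letter. The indicator of a set $J$ is $\chi_J$, and its translate by $s$ is $J+s$. Formulas are numbered afresh in each item.

**(2.1) Lemma.** *Let $X_1,X_2,\dots$ be real random variables adapted to a filtration $(\mathscr F_k)_{k\ge0}$, and put*
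$$p_k(J)=P(X_k\in J\mid\mathscr F_{k-1}),\qquad S_k(J)=\sum_{i\le k}\big[\chi_J(X_i)-p_i(J)\big].$$
*For each $n$ let $\mathscr P_n$ be a nonrandom countable partition of the line into intervals. Then, almost surely, $\sup_{J\in\mathscr P_n}|S_n(J)|\le2\sqrt n\log n$ for all large $n$.*

**Proof.** Fix $n$, and set $\lambda=n^{-1/2}$ and
$$\Phi_k=1+\sum_{J\in\mathscr P_n}\big[\cosh\lambda S_k(J)-1\big].$$
Then $\Phi_0=1$, and $\Phi_k\ge\cosh\lambda S_k(J)$ for every $J\in\mathscr P_n$.

The increment $\xi=S_k(J)-S_{k-1}(J)$ has $|\xi|\le1$, conditional mean $0$ and conditional variance at most $p_k(J)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $E(e^{\pm\lambda\xi}\mid\mathscr F_{k-1})\le1+\lambda^2p_k(J)$. Summing over $J$ and using $\sum_Jp_k(J)=1$ gives
$$E(\Phi_k\mid\mathscr F_{k-1})\le\Phi_{k-1}+\lambda^2\sum_Jp_k(J)\cosh\lambda S_{k-1}(J)\le(1+\lambda^2)\Phi_{k-1}.$$
Hence $E\Phi_n\le(1+1/n)^n\le e$. If the asserted bound fails at $n$, then $\Phi_n\ge\cosh(2\log n)\ge n^2/2$, an event of probability at most $2e/n^2$. The Borel–Cantelli lemma completes the proof. ∎

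**(2.2) Theorem.** *Let $G$ have a continuously differentiable density $g$. Put $\psi=g'/g$ on $\{g>0\}$ and $\psi=0$ elsewhere, and assume $I=\int\psi^2\,dG<\infty$. Let $V_n,Z_n$ be random variables such that $Z_n\to0$ almost surely and $V_n$ has conditional distribution $G$ given $V_1,\dots,V_{n-1},Z_1,\dots,Z_n$. Let the positive numbers $\Delta_n,\delta_n,\varepsilon_n$ tend to zero, with*
$$\varepsilon_n=o(\Delta_n),\qquad\delta_n=o(\varepsilon_n),\qquad n^{-r}=o(\delta_n\varepsilon_n)\quad\text{for some }r<\tfrac12.\tag{1}$$

*Write $G_n$ for the empirical distribution of $V_j+Z_j$, $j\le n$. Call the intervals $((2j-2)\Delta_n,2j\Delta_n]$, $j\in\mathbb Z$, cells. For each cell $J$ put*
$$q_n(J)=\frac{G_n(J+\delta_n)-G_n(J-\delta_n)}{2\delta_n},$$
*and let $h_n$ take on $J$ the constant value*
$$h_n(J)=\begin{cases}q_n(J)/G_n(J)&\text{if }G_n(J)>\varepsilon_n,\\0&\text{otherwise.}\end{cases}$$

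*Then, almost surely:*

(i) *$h_n(t_n)\to\psi(t)$ whenever $t_n\to t$ and $g(t)>0$; in particular $h_n\to g'/g$ on $\{g>0\}$;*

(ii) *$\int h_n^2\,dG_n\to I$.*

*If in addition*
$$\frac1{n\varepsilon_n}\sum_{j=1}^n|Z_j|\to0\quad\text{almost surely},\tag{2}$$
*then, almost surely,*

(iii) *$\int(h_n-\psi)^2\,dG\to0$.*

This $h_n$ is Fabian's estimate: his $d_n$ and $D_n$, evaluated at the midpoint of $J$, are $G_n(J)$ and $2\delta_nq_n(J)$. By Kronecker's lemma, (2) holds when $n\varepsilon_n\uparrow\infty$ and $\sum|Z_n|/(n\varepsilon_n)<\infty$ almost surely.

**(2.3) Extension.** *In the setting of Theorem (2.2), let $\eta_n(\omega,t)$ be real functions with $\bar\eta_n=\sup_t|\eta_n(\cdot,t)|\to0$ almost surely. Assume that $\tilde h_n(t)=h_n(t+\eta_n(t))$ is almost surely Borel in $t$. Then $\tilde h_n\to\psi$ on $\{g>0\}$ almost surely. If (2.2.2) holds and $\bar\eta_n=o(\varepsilon_n)$ almost surely, then also $\int(\tilde h_n-\psi)^2\,dG\to0$ almost surely.*

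**(2.4) Extension.** *In the setting of Theorem (2.2), let $g$ be even and $\psi\le0$ on $[0,\infty)$. Put $a_n(t)=\frac12[h_n(t)-h_n(-t)]$, and let $\bar h_n(t)$ be $\min(a_n(t),0)$ for $t\ge0$ and $\max(a_n(t),0)$ for $t<0$. Then Extension (2.3) holds with $\bar h_n$ in place of $h_n$.*

**(2.5) Proof of Theorem (2.2).** Every zero of $g$ is a minimum, so $g'=\psi g$ everywhere. Thus $\int|g'|\le\sqrt I$, and $g$ is bounded, say by $K$. For every cell $J$ and all $s,s'$ it follows that
$$|G(J+s)-G(J+s')|\le K|s-s'|.\tag{1}$$

Let $F_n(t)=n^{-1}\sum_{j\le n}G(t-Z_j)$. In Lemma (2.1) take $X_k=V_k+Z_k$ and $\mathscr F_k=\sigma(V_1,\dots,V_k,Z_1,\dots,Z_{k+1})$, so that $S_n=n(G_n-F_n)$. Apply the lemma to the partition into cells and to its two translates by $\pm\delta_n$. By (2.2.1), almost surely
$$G_n(J+s)=F_n(J+s)+o(\delta_n\varepsilon_n),\qquad s=0,\ \pm\delta_n.\tag{2}$$
Here and below, error terms are uniform over the cells $J$. Fix an outcome at which (2) and the assumed almost sure limits hold. The rest of the argument is deterministic.

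*The smoothed density.* Let $\mu_n$ be the average of the uniform distributions on $[Z_j-\delta_n,Z_j+\delta_n]$, $j\le n$, and set
$$f_n(t)=\int g(t-w)\,\mu_n(dw)=\frac{F_n(t+\delta_n)-F_n(t-\delta_n)}{2\delta_n}.$$
Since $Z_j\to0$, the $\mu_n$ are carried by one bounded interval and converge weakly to the unit mass at $0$. As $g$ and $g'$ are continuous, $f_n'(t)=\int g'(t-w)\,\mu_n(dw)$, and $f_n\to g$, $f_n'\to g'$ uniformly on bounded sets.

The integral $\int_Jf_n$ is the average of $F_n(J+s)$ over $|s|\le\delta_n$. By (1) it is within $K\delta_n=o(\varepsilon_n)$ of $F_n(J)$. The integral $\int_Jf_n'$ equals $[F_n(J+\delta_n)-F_n(J-\delta_n)]/(2\delta_n)$. So (2) gives
$$G_n(J)=\int_Jf_n+o(\varepsilon_n),\qquad q_n(J)=\int_Jf_n'+o(\varepsilon_n).\tag{3}$$

*Proof of* (i). Let $J_n$ be the cell containing $t_n$. Divide (3) by the cell length $2\Delta_n$. Since $\varepsilon_n=o(\Delta_n)$,
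$$\frac{G_n(J_n)}{2\Delta_n}\to g(t)>0,\qquad\frac{q_n(J_n)}{2\Delta_n}\to g'(t).$$
Hence $G_n(J_n)>\varepsilon_n$ for large $n$, and $h_n(t_n)\to\psi(t)$.

*Proof of* (ii). Put $N_n=(\int h_n^2\,dG_n)^{1/2}$. The function $h_n$ vanishes outside the finitely many cells with $G_n(J)>\varepsilon_n$, and on those cells an error $o(\varepsilon_n)$ is $o(1)G_n(J)$. The two parts of (3) therefore give
$$\int h_n^2f_n=(1+o(1))N_n^2,\tag{4}$$
$$N_n^2=\sum_Jh_n(J)q_n(J)=\int h_nf_n'+o(1)\int|h_n|\,dG_n.\tag{5}$$
The Schwarz inequality for the measure $g(t-w)\,dt\,\mu_n(dw)$ yields
$$\int h_nf_n'=\iint h_n(t)\,\psi(t-w)\,g(t-w)\,dt\,\mu_n(dw)\le\Big(\int h_n^2f_n\Big)^{1/2}\sqrt I .$$
Also $\int|h_n|\,dG_n\le N_n$. Thus (4) and (5) imply $N_n^2\le(\sqrt I+o(1))N_n$, so $\limsup N_n^2\le I$.

By (i), $h_n^2f_n\to\psi^2g$ on $\{g>0\}$. Fatou's lemma and (4) then give $\liminf N_n^2\ge I$.

*Proof of* (iii). By (1), $|F_n(J)-G(J)|\le Kn^{-1}\sum_{j\le n}|Z_j|$. So (2) and (2.2.2) give
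$$G(J)=G_n(J)+o(\varepsilon_n),\tag{6}$$
and, as in (4), $\int h_n^2\,dG=(1+o(1))N_n^2\to I$. By (i) and Fatou's lemma, $\liminf\int(h_n+\psi)^2\,dG\ge4I$. Therefore
$$\limsup\int(h_n-\psi)^2\,dG=\limsup\Big[2\int h_n^2\,dG+2I-\int(h_n+\psi)^2\,dG\Big]\le0.\tag{7}$$
This proves the theorem. ∎

**(2.6) Proof of Extensions (2.3) and (2.4).** Fix an outcome as in (2.5), at which the assumptions on $\eta_n$ also hold.

Pointwise convergence in (2.3) is (i) with $t_n=t+\eta_n(t)$. In (2.4), $\psi$ is odd, so (i) gives $a_n(t_n)\to\psi(t)$ when $g(t)>0$. If $t\ne0$, then $t_n$ eventually has the sign of $t$, and the sign condition on $\psi$ gives $\bar h_n(t_n)\to\psi(t)$. If $t=0$, then $|\bar h_n(t_n)|\le|a_n(t_n)|\to0=\psi(0)$.

For convergence in mean, the argument of (2.5.7) applies to $\tilde h_n$ once we know that $\limsup\int\tilde h_n^2\,dG\le I$. Let $J^*$ be the cell $J$ lengthened by $\bar\eta_n$ at both ends, and put $H_n=\sum_Jh_n(J)^2\chi_{J^*}$. By (2.5.6),
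$$G(J^*)\le G(J)+2K\bar\eta_n=G_n(J)+o(\varepsilon_n),$$
so $\int H_n\,dG\le(1+o(1))N_n^2\to I$.

Now $h_n(s)^2\le H_n(t)$ whenever $|s-t|\le\bar\eta_n$. In (2.3) this gives $\tilde h_n^2\le H_n$. In (2.4), since $\bar h_n(s)^2\le\frac12[h_n(s)^2+h_n(-s)^2]$, it gives
$$\tilde h_n(t)^2\le\tfrac12\big[H_n(t)+H_n(-t)\big].$$
The right side has integral $\int H_n\,dG$ because $g$ is even. ∎

**(2.7) Remark.** The use of nonrandom partitions in Lemma (2.1) matters. Lemma 2.1 of Fabian (1973a) asserts that $\sup_t|G_n(t)-F_n(t)|=o(n^{-r})$, $r<\frac12$, for arbitrary $G$ and $Z_j$. Its proof applies a bound for fixed $t$ at points that depend on the random function $F_n$, and in that generality the assertion fails.

To see this, let the $V_j$ be independent and uniform on $\{0,1\}$, let $Z_j=\sum_{i<j}3^{-i}(1-2V_i)$, and let $t=\lim Z_j$. Then $t-Z_j$ lies in $(0,1)$ if $V_j=0$, and in $(-1,0)$ if $V_j=1$. Hence
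$$G_n(t)-F_n(t)=\frac{\#\{j\le n:V_j=0\}}{2n}\to\frac14\quad\text{almost surely}.$$
This is the known bisection obstruction to uniform martingale laws of large numbers; see Rakhlin, Sridharan and Tewari (2015) and Mineiro and Howard (2023). The example lies outside the hypotheses of Theorem (2.2) and does not affect it.

## References

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* **37** 271–288.

Fabian, V. (1973a). Estimation of the derivative of the logarithm of a density. *Ann. Statist.* **1** 557–561.

Fabian, V. (1973b). Asymptotically efficient stochastic approximation; the RM case. *Ann. Statist.* **1** 486–495.

Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests.* Academia, Prague.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

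Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6** 695–709.

Mineiro, P. and Howard, S. R. (2023). Time-uniform confidence bands for the CDF under nonstationarity. arXiv:2302.14248.

Novinger, W. P. (1972). Mean convergence in $L^p$ spaces. *Proc. Amer. Math. Soc.* **34** 627–628.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* **161** 111–153.

Spencer, J. (1977). Balancing games. *J. Combin. Theory Ser. B* **23** 68–74.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* **2** 101–112.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.
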